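# A SHORT PROOF OF THE CONVERGENCE OF EMPIRIC OPTIMUM STRATIFICATIONS IN THE UNIVARIATE CASE

Claude

*Autonomous unpublished manuscript*

## Summary

Consider an independent sample from a distribution $F$ on the real line with finite variance. For each sample size, take an optimum stratification for the empiric distribution, represented by a step function with a bounded number of steps. Taga's theorem states, for partitions into intervals, that its criterion value under $F$ converges almost surely to the optimum value.

We prove this for proportionate and Neyman allocation at once, by applying the ordinary strong law of large numbers to finitely many strata. The key fact is that shrinking a stratum cannot increase its cost. The proof needs no fourth moment and also covers Neyman optima whose strata are not intervals.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with distribution function $F$, where $\int x^2\,dF<\infty$, and let $F_n$ be the empiric distribution function of the first $n$ of them. A *stratification* into $l$ strata is a vector $\phi=(\phi_1,\dots,\phi_l)$ of non-negative Borel functions with sum one. Denote by $y(\phi)$ the array of moments

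$$(w_i,u_i,v_i)=\int(1,x,x^2)\,\phi_i(x)\,dF(x)\qquad(1\le i\le l),$$

and by $y^{(n)}(\phi)$ the same array for $F_n$. The criteria for proportionate and Neyman allocation are respectively

$$(1.1)\qquad G_1=-\sum_{i=1}^l\frac{u_i^2}{w_i},\qquad G_2=\sum_{i=1}^l\sqrt{w_iv_i-u_i^2},$$

with $0/0=0$. For $G=G_1$ or $G_2$, a stratification is *optimum* for $F$ if it minimizes $G(y(\phi))$, and optimum for $F_n$ if it minimizes $G(y^{(n)}(\phi))$.

Let $\phi^*$ and $\phi_{(n)}$ be optimum for $F$ and $F_n$. Theorems 1 and 2 of Taga [1] state that

$$(1.2)\qquad G(y(\phi_{(n)}))\longrightarrow G(y(\phi^*))\quad\text{almost surely}.$$

They assume at least $l$ points in the support of $F$, a finite fourth moment for $G_1$, and a finite second moment for $G_2$.

Optimality for $F_n$ says nothing about $\phi_{(n)}$ between the sample points, so (1.2) requires a convention. Otherwise one could put all unobserved points into the first stratum, which for continuous $F$ amounts to not stratifying at all. Taga takes $\phi_{(n)}$ to be a partition into $l$ intervals. We allow more. Say that a function *has $k$ steps* if its domain splits into at most $k$ intervals of any type, single points included, on each of which it is constant. We require only that $\phi_{(n)}$ have $k$ steps for some fixed $k$. Taga's setting is included by taking $k=l$.

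The proof in [1] first extends the Glivenko–Cantelli theorem to moments over intervals, by truncation and Riemann sums. It then derives a second uniform law for the ratios $u^2/w$, and treats $G_2$ by a separate argument.

Minimizing $G_1$ is the $k$-means problem, whose consistency under a second moment is known from Pollard [3]. The shortest earlier proof known to us uses the Wasserstein distance $W_2$ (Pollard [4]; see Linder [5]). It describes strata by nearest centres, bounds the change in root mean square error by $W_2(F_n,F)$, and invokes the theorem that $W_2(F_n,F)\to0$ almost surely. That proof concerns $G_1$ only.

The proof below invokes no convergence theorem for $F_n$ and no description of strata by centres. We round each stratum inwards to a fixed finite grid. This cannot increase its empiric cost and hardly changes its true cost, and (1.2) follows for both criteria.

The ingredients are classical. Monotonicity on a finite grid is the device behind the theorems of Pólya and Glivenko–Cantelli. The sufficiency of a one-sided bound is familiar from Wald [6]. Hartigan [7] used the quantile scale for univariate clustering. Monotonicity of the within-group sum of squares is standard (see, e.g., [8], Lemma 3.1). The simplification, which we have not seen elsewhere, is to apply the grid argument to the nonlinear cost itself rather than to the moments from which it is built.

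## 2. Preparatory lemmas

Let $Q(p)=\inf\{x:F(x)\ge p\}$ for $0<p<1$. As usual, we may assume that $X_j=Q(U_j)$, with the $U_j$ independent and uniform on $(0,1)$. (Adjoin independent uniform variables $V_j$ on a product space. Then $U_j=F(X_j-)+V_j\{F(X_j)-F(X_j-)\}$ is uniform and $X_j=Q(U_j)$ almost surely; see [9].) Let $\lambda$ be Lebesgue measure on $(0,1)$, and let $\lambda_n$ be the empiric measure of $U_1,\dots,U_n$.

For a Borel function $\psi:(0,1)\to[0,1]$, put $(w,u,v)=\int(1,Q,Q^2)\,\psi\,d\lambda$ and

$$(2.1)\qquad s=v-\frac{u^2}{w}=\min_{\mu\in\mathbb R}\int(Q-\mu)^2\,\psi\,d\lambda .$$

Define the *cost* of $\psi$ by $c(\psi)=s$ if $G=G_1$, and by $c(\psi)=\sqrt{ws}$ if $G=G_2$. Define $c_n(\psi)$ in the same way from $\lambda_n$.

**LEMMA 1.**

(i) *If $\psi'\le\psi$ everywhere, then $c_n(\psi')\le c_n(\psi)$.*

(ii) *For each fixed $\psi$, $c_n(\psi)\to c(\psi)$ almost surely.*

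(iii) *If $\psi_m\to\psi$ almost everywhere, then $c(\psi_m)\to c(\psi)$.*

**PROOF.** Both $w$ and the minimum in (2.1) are non-decreasing in $\psi$, under $\lambda_n$ as under $\lambda$. This gives (i).

In (ii) and (iii) the three moments converge to the moments $(w,u,v)$ of $\psi$, by the strong law and by dominated convergence respectively. If $w>0$, the cost is a continuous function of the moments there. If $w=0$, then $v=0$, and the general bound $0\le s\le v$ makes the costs tend to $0=c(\psi)$. ∎

**LEMMA 2.** *Fix $k$ and $\varepsilon>0$. Almost surely, for all sufficiently large $n$, the inequality*

$$(2.2)\qquad c(\psi)\le c_n(\psi)+2\varepsilon$$

*holds simultaneously for all $\psi$ with $k$ steps.*

**PROOF.** For $t=(a_r,b_r,h_r)_{r\le k}\in[0,1]^{3k}$, put

$$\psi_t=\max_{r\le k}\,h_r1_{(a_r,b_r)},$$

where $(a,b)$ is empty if $a\ge b$. By Lemma 1 (iii), $c(\psi_t)$ is continuous on this cube, hence uniformly continuous. Choose $N$ so that it changes by at most $\varepsilon$ when every coordinate moves by at most $1/N$. By Lemma 1 (ii), almost surely for all large $n$ we have $c(\psi_{t'})\le c_n(\psi_{t'})+\varepsilon$ at the finitely many points $t'$ whose coordinates are multiples of $1/N$.

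Given $\psi$ with $k$ steps, let $t$ list the end points and heights of its steps, padded with zeros if necessary. Then $\psi_t\le\psi$, with equality outside a finite set. Obtain $t'$ by rounding each $a_r$ up, and each $b_r$ and $h_r$ down, to a multiple of $1/N$. Then $\psi_{t'}\le\psi$, so Lemma 1 (i) gives the last inequality in

$$c(\psi)=c(\psi_t)\le c(\psi_{t'})+\varepsilon\le c_n(\psi_{t'})+2\varepsilon\le c_n(\psi)+2\varepsilon.\qquad∎$$

## 3. Main theorem

**THEOREM.** *Let $F$ have a finite second moment, let $G$ be $G_1$ or $G_2$, and fix $k$. Let $\phi^*$ be an optimum stratification for $F$, and for each $n$ let $\phi_{(n)}$ be an optimum stratification for $F_n$ having $k$ steps. Then*

$$\lim_{n\to\infty}G(y(\phi_{(n)}))=G(y(\phi^*))\quad\text{almost surely}.$$

*The same holds if both optima are taken within any fixed class of stratifications, such as the partitions into $l$ intervals.*

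**PROOF.** Put $C(\phi)=\sum_i c(\phi_i\circ Q)$ and $C_n(\phi)=\sum_i c_n(\phi_i\circ Q)$. By (2.1), $C(\phi)$ equals $G_1(y(\phi))+\int x^2dF$ or $G_2(y(\phi))$, and likewise for $C_n$ and $F_n$. Thus $\phi^*$ minimizes $C$ and $\phi_{(n)}$ minimizes $C_n$.

Since $Q$ is monotone, each $\phi_{(n)i}\circ Q$ has $k$ steps. By Lemma 2, almost surely for all large $n$,

$$(3.1)\qquad C(\phi^*)\le C(\phi_{(n)})\le C_n(\phi_{(n)})+2l\varepsilon\le C_n(\phi^*)+2l\varepsilon .$$

By Lemma 1 (ii), $C_n(\phi^*)\to C(\phi^*)$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives $C(\phi_{(n)})\to C(\phi^*)$ almost surely. ∎

The case $k=l$ gives both theorems of [1]. The rest of this section is not used in their proof. It explains why larger $k$ is useful.

*Remark.* The proof of Theorem 2 in [1] considers only partitions into $l$ intervals, but an unrestricted Neyman optimum need not have that form. Let $l=2$, and let $F$ have masses $\frac18,\frac34,\frac18$ at $-1,0,1$. The strata $\{0\}$ and $\mathbb R\setminus\{0\}$ give $G_2=\frac14$, whereas two intervals give at best $\sqrt6/8>\frac14$. By the strong law, almost surely no partition into two intervals is optimum for $F_n$ once $n$ is large.

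Our convention, in contrast, excludes no empiric optimum. Structure results of this kind go back to Isii and Taga [2]. We include a proof by the usual reassignment argument.

**PROPOSITION.** *For either criterion, every stratification $\phi$ that is optimum for $F_n$ among all stratifications agrees at the sample points with one having $2l^2+1$ steps.*

**PROOF.** All moments here refer to $F_n$. Let $A$ index the strata with positive weight and positive variance. For $i\in A$, let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of stratum $i$, and put

$$q_i(x)=(x-\mu_i)^2\ \text{ for }G_1,\qquad q_i(x)=\frac{\sigma_i}{2}+\frac{(x-\mu_i)^2}{2\sigma_i}\ \text{ for }G_2 .$$

By (2.1) and $\sqrt{ws}\le\frac12(\sigma_iw+s/\sigma_i)$, every Borel function $f:\mathbb R\to[0,1]$ satisfies

$$(3.2)\qquad c_n(f\circ Q)\le\int q_if\,dF_n .$$

Equality holds for $f=\phi_i$. The inequality is strict if $f$ has positive weight and a mean other than $\mu_i$.

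Let $i\ne j$ belong to $A$. Then $q_i$ and $q_j$ are different polynomials. Otherwise, pooling the two strata and splitting them into the parts $x<\mu_i$ and $x\ge\mu_i$ would lower $C_n$, by (3.2). Also, $\phi_j(x)=0$ at any sample point where $q_j(x)>q_i(x)$. Otherwise, moving that mass from stratum $j$ to stratum $i$ would lower $C_n$, again by (3.2).

Let $Z$ consist of the points where two of the $q_i$ agree, together with the sample points that carry mass of a stratum outside $A$. Each such stratum contributes at most one point, so $|Z|\le l(l-1)+l=l^2$. If a component of $\mathbb R\setminus Z$ contains sample points, one $q_i$ is strictly smallest throughout it, and those points belong wholly to stratum $i$. Hence $\phi$ can be made constant on each component without changing it at the sample points. The components and the points of $Z$ number at most $2l^2+1$. ∎

## 4. Conclusion

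For a univariate distribution with finite variance, empiric optimum stratifications with a bounded number of steps converge in the sense of (1.2) under both allocations. The convergence proof uses only the three properties of the cost in Lemma 1.

Two questions lie outside this argument.

1) The quantile scale is univariate. Is there an equally short proof, covering Neyman allocation, for the multivariate problem raised in [1]?

2) The grid is chosen by uniform continuity and gives no explicit rate. What is the best rate in (1.2) for Neyman allocation under given moment conditions?
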